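# Optimal State Augmentation for Static CVaR MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that optimizes the static conditional value-at-risk (CVaR) of a discounted return keeps track of a continuous budget. In practice, the budget is replaced by one of $M$ augmented states. Muni et al. (2026) proved that $M=O(H^2/(\alpha\epsilon))$ states suffice for $\epsilon$-optimality, where $\alpha$ is the risk level and $H$ the effective horizon. We determine, up to universal constants, the smallest worst-case loss attainable with $M$ states, for every $M$, every $\alpha\in(0,1)$ and every discount factor of at least $1/2$. For $\alpha\le1/2$ and small $\epsilon$, the optimal number of states is $\Theta\big(H^{3/2}\sqrt{\min\{H,\log(1/\alpha)\}}/\epsilon\big)$. It rises to $\Theta(H^2/\epsilon)$ when the policy may not randomize. The upper bounds come from Bellman operators that have dense rewards and contract on all bounded functions. The lower bounds hold for every finite-state controller, including those tailored to the MDP and the risk level.

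## 1. Introduction

An agent that must avoid rare but severe outcomes is poorly served by the expected return. Static CVaR instead scores a policy by the mean of its worst $\alpha$-fraction of returns. This criterion requires memory, because the best action depends on the rewards already collected. Bäuerle and Ott (2011) showed that one real number, the *budget*, summarizes that history.

Muni et al. (2026) turned this augmentation into practical algorithms. They redistributed the reward so that the Bellman operator contracts to the correct value on all bounded functions, and they rounded the budget to a grid of spacing $\Delta$. Their main performance guarantee (Theorem 5.4) bounds the CVaR loss of the resulting policy by $\gamma H\Delta/\alpha$, where $H=(1-\gamma)^{-1}$.

The number of augmented states sets the size of the Q-table and the cost of each update. The guarantee above is weakest for small $\alpha$ and long horizons, where risk aversion matters most. It also leaves open whether an adaptive grid, or an entirely different summary of the history, could do much better.

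We settle how many augmented states are needed in the worst case. Our contributions are:

- **A sharper guarantee.** Unbiased random rounding of the budget gives loss $O(\Delta\sqrt{H\log(1/\alpha)})$ for $\alpha\le1/2$. One table serves all risk levels, and the bound is never worse than $\gamma H\Delta/\alpha$ (Theorem 4.2).
- **A matching lower bound.** No controller with the same number of states improves on our full bound by more than a constant factor (Theorem 5.1). At high accuracy, this remains true when the controller has a free clock (Theorem 5.2).
- **The cost of determinism.** We also find the optimal loss of deterministic controllers. At a fixed risk level and high accuracy, they need a factor $\Theta(\sqrt H)$ more states (Theorem 5.1).

## 2. Related Works

The closest work is Muni et al. (2026), whose redistributed reward we use throughout. Chávez and Li (2026) derive dense costs for a wider class of static risks and study sample complexity. Bastani et al. (2022), Wang et al. (2023) and Chen (2026) bound CVaR regret in episodic problems. Discretizing rewards to obtain a finite augmented MDP appears in Mannor and Tsitsiklis (2011) and Wang et al. (2023). Chow et al. (2015) interpolate over risk levels instead, using a decomposition that can fail for policy optimization (Hau et al., 2023). To our knowledge, none of these works gives a lower bound on the number of augmented states.

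Our rounding rule is stochastic rounding, whose errors are known to form a martingale (Connolly et al., 2021). It is also the categorical projection of distributional RL (Bellemare et al., 2017; Rowland et al., 2018). Analyses of that projection through the Cramér distance use order $H^3/\epsilon^2$ atoms to evaluate a fixed policy to Wasserstein accuracy $\epsilon$ (e.g., Kaya and Hashemi, 2026).

Our main lower bound borrows an idea of Aldous and Shepp (1987). They bound the variance of the absorption time of an $M$-state chain through the martingale of expected remaining times; O'Cinneide (1991) extends their result to the convex order. Our setting adds discounting and random inputs that the chain must add up. The gap between randomized and deterministic memory has an analogue in approximate counting (Morris, 1978; Nelson and Yu, 2022; Wang, 2024). Our bound for clocked controllers uses the conditional independence of inputs given a transcript, which is standard in communication complexity (Bar-Yossef et al., 2004).

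## 3. Background

**Notation.** We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The letter $c$ denotes a positive universal constant that may change between occurrences. The relation $f\asymp g$ means $cg\le f\le g/c$.

### 3.1 Static CVaR in Discounted MDPs

An MDP has finite state and action sets, a kernel $P$, rewards $|r(s,a)|\le r_{\max}$, an initial state $\bar s_0$ and a discount $\gamma\in(0,1)$. Its return is $R=\sum_t\gamma^tr(s_t,a_t)$. For $\alpha\in(0,1)$, put

$$H=\frac1{1-\gamma},\qquad r_\gamma=r_{\max}H,\qquad \ell_\alpha=\log\frac1{\alpha(1-\alpha)},\qquad L=\min\{H,\ell_\alpha\}.$$

Following Rockafellar and Uryasev (2000),

$$\mathrm{CVaR}_\alpha[X]=\sup_\eta\Big\{\eta-\tfrac1\alpha\mathbb E(X-\eta)_-\Big\}=\mathbb EX-D_\alpha[X],\tag{1}$$

where

$$D_\alpha[X]=\min_\eta\mathbb E\rho_\alpha(X-\eta),\qquad\rho_\alpha(x)=x+\tfrac1\alpha x_-.$$

Let $\Psi^*$ be the supremum of $\mathrm{CVaR}_\alpha[R]$ over the set $\Pi^{\rm H}$ of randomized history-dependent policies.

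### 3.2 Reward Redistribution

For a budget $z\in\mathbb R$, Muni et al. (2026) define

$$\bar v^*(s,z)=\sup_{\pi\in\Pi^{\rm H}}\mathbb E^\pi_s\big[z_--(R+z)_-\big],\qquad\tilde r(s,z,a)=z_--(r(s,a)+z)_-.$$

They show that $\bar v^*$ is the optimal value of the augmented MDP with reward $\tilde r$ and next budget

$$y=\frac{r(s,a)+z}{\gamma}.$$

They discretize with the grid $\mathcal Z_\Delta=\{k\Delta:k\in\mathbb Z,\ |k|\le K\}$, where $\Delta=r_\gamma/K$, and the projection $\mathrm p$ onto $[-r_\gamma,r_\gamma]$. For non-positive rewards, rounding down gives value error at most $\gamma H\Delta$ and CVaR loss at most $\gamma H\Delta/\alpha$ (their Theorems 5.3 and 5.4).

### 3.3 Finite-State Controllers

An *$M$-state controller* consists of at most $M$ memory values, an initial distribution on them, an action rule $\pi(a\mid s,m)$ and an update rule $U(m'\mid s,m,a,s')$. It is *deterministic* if all these distributions are point masses. A *clocked* controller may in addition let $\pi$ and $U$ depend on time. Every controller generates the same trajectory law as some policy in $\Pi^{\rm H}$, namely the one given by the conditional laws of its actions.

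This definition covers every stationary policy on an augmentation with $M$ values, including non-uniform and state-dependent grids. The best possible guarantee is

$$\mathcal E^{\rm ran}(M)=\sup_{\text{MDPs}}\ \inf_{M\text{-state controllers}}\big(\Psi^*-\mathrm{CVaR}_\alpha[R]\big),$$

with $\gamma$, $\alpha$ and $r_{\max}$ fixed. Define $\mathcal E^{\rm det}$ and $\mathcal E^{\rm clk}$ in the same way for deterministic and clocked controllers. Then $\mathcal E^{\rm clk}\le\mathcal E^{\rm ran}\le\mathcal E^{\rm det}$.

## 4. Interpolated Static CVaR Bellman Operators

Rounding in a fixed direction lets the errors add up over the horizon. To make them cancel, let $\Gamma(y)$ be the distribution with mean $\mathrm p(y)$ on the grid points adjacent to $\mathrm p(y)$. It is a point mass when $\mathrm p(y)$ lies on the grid. The *interpolated operator* is

$$[\bar T^{\rm i}\bar v](s,z)=\max_a\Big\{\tilde r(s,z,a)+\gamma\,\mathbb E_{s'\sim P_{s,a},\,z'\sim\Gamma(y)}\,\bar v(s',z')\Big\}.$$

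For deterministic controllers, let $\mathrm n(y)$ be a grid point nearest to $\mathrm p(y)$. We correct the reward for the rounding error:

$$[\bar T^{\rm n}\bar v](s,z)=\max_a\Big\{\tilde r(s,z,a)+\gamma\big(\mathrm n(y)-\mathrm p(y)\big)\big(\mathbf 1\{y<0\}-\alpha\big)+\gamma\,\mathbb E_{s'\sim P_{s,a}}\bar v(s',\mathrm n(y))\Big\}.$$

Both operators contract, and interpolation reduces the value error from order $H\Delta$ to order $\sqrt H\Delta$ (proof in Appendix A.2).

**Proposition 4.1.** *For $\mathrm e\in\{\mathrm i,\mathrm n\}$, the operator $\bar T^{\rm e}$ is a $\gamma$-contraction on the bounded functions of $(s,z)$ and has a unique fixed point $\bar v^{*,\rm e}$. Moreover,*

$$\|\bar v^{*,\rm i}-\bar v^*\|_\infty\le\tfrac14\gamma\Delta\sqrt H.$$

Let $\pi^{\rm e}_z$ start from budget $z$, act greedily with respect to $\bar v^{*,\rm e}$, and update its budget by $\Gamma$ or $\mathrm n$. Its memory takes values in $\mathcal Z_\Delta\cup\{z\}$, so it is a $(2K+2)$-state controller. Define

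$$\psi^{\rm e}(z)=\tfrac1\alpha\big(\bar v^{*,\rm e}(\bar s_0,z)-z_-\big)-z,\qquad\Psi^{\rm e}=\sup_z\psi^{\rm e}(z).$$

The next result bounds the performance of these controllers, for rewards of any sign (proof in Appendix A.3).

**Theorem 4.2.** *Let*

$$\varepsilon^{\rm i}=(1-\alpha)\Delta\min\big\{2\gamma H,\ \sqrt{H\ell_\alpha},\ 4\sqrt{K\ell_\alpha}\big\},\qquad\varepsilon^{\rm n}=2(1-\alpha)\gamma H\Delta.$$

*For $\mathrm e\in\{\mathrm i,\mathrm n\}$, we have $|\Psi^{\rm e}-\Psi^*|\le\varepsilon^{\rm e}$. For every $z$, the controller $\pi^{\rm e}_z$ achieves $\mathrm{CVaR}_\alpha[R]\ge\psi^{\rm e}(z)-\varepsilon^{\rm e}$.*

*The supremum $\Psi^{\rm i}$ is attained at a point $z^*=\gamma z'-r(\bar s_0,a)$ for some $z'\in\mathcal Z_\Delta$ and some action $a$. Hence $\pi^{\rm i}_{z^*}$ loses at most $2\varepsilon^{\rm i}$.*

Since $4\alpha(1-\alpha)\le1$, we always have $2\varepsilon^{\rm i}\le\gamma H\Delta/\alpha$. For $\gamma=0.9$ and $\alpha=0.01$, a setting in the experiments of Muni et al., the guarantee improves from $900\Delta$ to less than $13.5\Delta$.

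The operator $\bar T^{\rm i}$ reads only grid values and does not depend on $\alpha$. One run of value iteration therefore serves all risk levels, with two table look-ups in place of one. In block Q-learning, the target becomes $\tilde r+\gamma\mathbb E_{z'\sim\Gamma(y)}\max_{a'}\hat q(s',z',a')$. This is an unbiased sample of a contraction and is bounded by $r_{\max}+\gamma\|\hat q\|_\infty$. These are the only properties of the target used in the convergence proof of Muni et al. (Theorem 6.2), so that theorem carries over.

## 5. The Optimal Number of Augmented States

Our main result is that these two schemes are optimal among all finite-state controllers of their respective types (proof in Appendix A.6).

**Theorem 5.1.** *For all $\gamma\in[1/2,1)$, $\alpha\in(0,1)$ and $M\ge1$,*

$$\mathcal E^{\rm ran}(M)\asymp(1-\alpha)\,r_\gamma\min\Big\{1,\ \sqrt{\frac LM},\ \frac{\sqrt{HL}}M\Big\},$$

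$$\mathcal E^{\rm det}(M)\asymp(1-\alpha)\,r_\gamma\min\Big\{1,\ \frac HM\Big\}.$$

Take $r_{\max}=1$, $\alpha\le1/2$ and $\epsilon\le c_0H$, where $c_0$ is a small universal constant. Then $L\asymp\min\{H,\log(1/\alpha)\}$. Solving for $M$ gives the number of states needed to guarantee loss $\epsilon$:

| Controller | Number of augmented states |
|---|---|
| Rounding down (Muni et al., 2026) | $O\big(H^2/(\alpha\epsilon)\big)$ |
| Best deterministic controller | $\Theta\big(H^2/\epsilon\big)$ |
| Best controller, $\epsilon\le\sqrt{HL}$ | $\Theta\big(H^{3/2}\sqrt L/\epsilon\big)$ |
| Best controller, $\epsilon\ge\sqrt{HL}$ | $\Theta\big(H^2L/\epsilon^2\big)$ |

Finite-horizon methods index their tables by time, and one could hope to save states by moving the grid at every step. At high accuracy this does not help (proof in Appendix A.5).

**Theorem 5.2.** *For all $\gamma\in[1/2,1)$, $\alpha\in(0,1)$ and $M\ge1$,*

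$$\mathcal E^{\rm clk}(M)\ge c\,(1-\alpha)\,r_{\max}\min\big\{1,\ H\sqrt{HL}/M\big\}.$$

*In particular, $\mathcal E^{\rm clk}(M)\asymp\mathcal E^{\rm ran}(M)$ whenever $M\ge H\sqrt{HL}$.*

All the lower bounds use one reduction. A final lottery cancels the benefit of a larger mean, so that maximizing CVaR amounts to steering a discounted sum to a target. A controller with few states must round its running total many times on the way. For randomized controllers, we show that these errors produce at least Gaussian fluctuations, down to tail probabilities that are exponentially small in $\min\{M,H\}$. Deterministic controllers face a further obstacle: they cannot follow a slow drift without spending a new state on each step.

## 6. Conclusion and Future Directions

A uniform budget grid with unbiased rounding is a minimax-optimal finite augmentation for static CVaR, up to constants. Randomization is necessary to reach its rate.

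Our hard MDPs grow with $M$, so a fixed small MDP may need fewer states. We have not optimized the constants, and the value of a clock when $M<H\sqrt{HL}$ remains open.

## A. Proofs of Theoretical Results

### A.1 Properties of the Deviation

The function $\rho_\alpha(x)=x_++\frac{1-\alpha}\alpha x_-$ is convex, subadditive and non-increasing in $\alpha$. It satisfies

$$\rho_\alpha(x)\ge(1-\alpha)|x|,\qquad\rho_\alpha(x)=\tfrac{1-\alpha}\alpha\,\rho_{1-\alpha}(-x).\tag{2}$$

Consequently $D_\alpha$ is subadditive, positively homogeneous, invariant under translation and non-increasing in $\alpha$. By Jensen's inequality, $D_\alpha[\mathbb E(X\mid\mathcal F)]\le D_\alpha[X]$.

Part (iii) of the next lemma is a form of the entropic bound on CVaR (Ahmadi-Javid, 2012).

**Lemma A.1.** *Let $\mathcal X$ be a family of random variables. In each case below there is a single number $d$ such that $\mathbb E\rho_\alpha(d\pm X)\le\varepsilon$ for all $X\in\mathcal X$.*

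*(i) All $|X|\le B$, and $\varepsilon=4(1-\alpha)B$.*

*(ii) All $X$ are centered with $|X|\le B$, and $\varepsilon=2(1-\alpha)B$.*

*(iii) All $X$ are centered with $\mathbb Ee^{\pm\lambda X}\le e^{\ell_\alpha}$ for a common $\lambda>0$, and $\varepsilon=4(1-\alpha)\ell_\alpha/\lambda$.*

*Proof.* Suppose $\alpha\le1/2$. Taking $d=B$ gives the bounds $2B$ in (i) and $B$ in (ii). In (iii), take $d=(2\ell_\alpha-1)/\lambda$. Since $x_-\le e^{-\lambda x}/(e\lambda)$ and $e^{-\ell_\alpha}\le\alpha$,

$$\mathbb E\rho_\alpha(d\pm X)\le d+\frac{e^{\ell_\alpha-\lambda d}}{\alpha e\lambda}\le\frac{2\ell_\alpha}\lambda.$$

The claims follow from $1\le2(1-\alpha)$. For $\alpha>1/2$, apply these three bounds at level $1-\alpha$. Then use (2) and $(1-\alpha)/\alpha\le2(1-\alpha)$. ∎

### A.2 Proof of Proposition 4.1

#### A.2.1 A Useful Lemma

Consider a trajectory under either rounding rule, with $z_0=z$ and rewards $r_t$. Define

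$$y_t=\frac{z_t+r_t}\gamma,\qquad\xi_t=z_{t+1}-\mathrm p(y_t),\qquad\Xi=\sum_{t\ge0}\gamma^{t+1}\xi_t.$$

**Lemma A.2.** *Along every trajectory, $|\Xi|\le2r_\gamma$ and*

$$\sum_{t\ge0}\gamma^t\big[\tilde r(s_t,z_t,a_t)+\gamma\xi_t\mathbf 1\{y_t<0\}\big]=z_--(R+\Xi+z)_-.\tag{3}$$

*Proof.* Let $T\le\infty$ be the first $t$ with $|y_t|>r_\gamma$. For $t<T$, we have $z_{t+1}=y_t+\xi_t$. Because $0$ is a grid point, $(z_{t+1})_-=(y_t)_--\xi_t\mathbf 1\{y_t<0\}$. The $t$-th bracket in (3) is therefore $(z_t)_--\gamma(z_{t+1})_-$. Also,

$$\gamma^tz_t=z+\sum_{j<t}\gamma^j(r_j+\gamma\xi_j)\qquad(t\le T).\tag{4}$$

If $T=\infty$, the sum in (3) telescopes to $z_-$, and (4) gives $R+\Xi+z=0$.

If $T<\infty$, the budget stays at an endpoint of the grid after time $T$, since $(r_\gamma-r_{\max})/\gamma=r_\gamma$. Hence $\xi_t=0$ for $t\ge T$, and

$$R+\Xi+z=\gamma^{T+1}y_T+\sum_{t>T}\gamma^tr_t.$$

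This number has the sign of $y_T$. If $y_T>0$, the $T$-th bracket is $(z_T)_-$ and the later ones vanish. If $y_T<0$, the $T$-th bracket is $(z_T)_-+\gamma y_T$ and the later ones equal $r_t$. Both cases give (3).

Finally, $\Xi=0$ if $T=0$. Otherwise $|z|\le\gamma r_\gamma+r_{\max}=r_\gamma$. Then (4) gives $|\Xi|\le\gamma^Tr_\gamma+r_\gamma+(1-\gamma^T)r_\gamma$, with a passage to the limit if $T=\infty$. ∎

#### A.2.2 Main Proof

Each $\bar T^{\rm e}$ is the Bellman operator of an MDP with bounded rewards, in which only finitely many states are reachable from any $(s,z)$. By standard theory (Puterman, 1994, Chapter 6), it is a $\gamma$-contraction, its fixed point is the optimal value, and greedy policies are optimal.

Under $\Gamma$, the error $\xi_t$ is centered given the past and $a_t$. Lemma A.2 thus gives

$$\begin{aligned}\bar v^{*,\rm i}(s,z)&=\max\mathbb E\big[z_--(R+\Xi+z)_-\big],\\ \bar v^{*,\rm n}(s,z)&=\max\mathbb E\big[z_--(R+\Xi+z)_--\alpha\Xi\big].\end{aligned}\tag{5}$$

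The maxima range over the policies of the augmented MDPs. These induce exactly the same laws of $R$ as $\Pi^{\rm H}$.

Under $\Gamma$, each $\xi_t$ has conditional variance at most $\Delta^2/4$, so $\mathbb E\Xi^2\le\gamma^2\Delta^2H/4$. By subadditivity of $x_-$ and $\mathbb E\Xi=0$,

$$\big|\mathbb E(R+\Xi+z)_--\mathbb E(R+z)_-\big|\le\tfrac12\mathbb E|\Xi|\le\tfrac14\gamma\Delta\sqrt H.$$

Maximizing over policies completes the proof. ∎

### A.3 Proof of Theorem 4.2

Using (5), the definition of $\rho_\alpha$, and $\mathbb E\Xi=0$ under $\Gamma$, both schemes satisfy

$$\psi^{\rm e}(z)=\max\mathbb E\big[R-\rho_\alpha(R+\Xi+z)\big].\tag{6}$$

The maximum is attained by $\pi^{\rm e}_z$.

**The rounding error.** We claim that there is a number $d$, independent of the policy and of $z$, such that

$$\mathbb E\rho_\alpha(d\pm\Xi)\le\varepsilon^{\rm e}.\tag{7}$$

For $\mathrm e=\mathrm n$, use Lemma A.1(i) with $B=\gamma H\Delta/2$. For $\mathrm e=\mathrm i$, we treat the three terms of $\varepsilon^{\rm i}$ in turn.

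1. Use Lemma A.1(ii) with $B=\gamma H\Delta$.

2. Given the past, $\xi_t$ lies in an interval of length $\Delta$. Since $\sum_t\gamma^{2t+2}\le H/2$, Hoeffding's lemma gives $\log\mathbb Ee^{\pm\lambda\Xi}\le\lambda^2\Delta^2H/16$. Use Lemma A.1(iii) with $\lambda=4\sqrt{\ell_\alpha/H}/\Delta$.

3. If $\ell_\alpha>K$, use Lemma A.1(ii) with $B=2r_\gamma=2K\Delta$. Suppose $\ell_\alpha\le K$. The conditional variance of $\xi_t$ is at most $\Delta$ times the distance from $\mathrm p(y_t)$ to the grid. For $t\ge1$, the budget $z_t$ is a grid point, so that distance is at most $|y_t-z_t|\le2r_{\max}/\gamma$. These variance bounds, weighted by $\gamma^{2t+2}$, sum to at most
$$\frac{\Delta^2}4+\frac{2\gamma^3}{1+\gamma}K\Delta^2\le\frac54K\Delta^2.$$
Since $e^x\le1+x+\frac34x^2$ for $|x|\le1$, we get $\log\mathbb Ee^{\pm\lambda\Xi}\le\lambda^2K\Delta^2$ for $0<\lambda\le1/\Delta$. Use Lemma A.1(iii) with $\lambda=\sqrt{\ell_\alpha/K}/\Delta$.

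**Performance.** Under $\pi^{\rm e}_z$, equations (1), (6) and (7) and subadditivity give

$$\Psi^*\ge\mathrm{CVaR}_\alpha[R]\ge\mathbb E\big[R-\rho_\alpha(R+z+d)\big]\ge\psi^{\rm e}(z)-\varepsilon^{\rm e}.$$

Conversely, fix $\pi\in\Pi^{\rm H}$ and $\eta$, and run $\pi$ from the budget $z=d-\eta$. Then

$$\Psi^{\rm e}\ge\mathbb E\big[R-\rho_\alpha(R-\eta+d+\Xi)\big]\ge\mathbb E\big[R-\rho_\alpha(R-\eta)\big]-\varepsilon^{\rm e}.$$

Taking the supremum over $\pi$ and $\eta$ yields $\Psi^{\rm e}\ge\Psi^*-\varepsilon^{\rm e}$.

Finally, $\psi^{\rm i}$ is a maximum over $a$ of continuous piecewise linear functions of $z$. Each tends to $-\infty$ as $|z|\to\infty$ and has its breakpoints in $\gamma\mathcal Z_\Delta-r(\bar s_0,a)$. The supremum is therefore attained at one of these points. ∎

### A.4 Two Lemmas for the Lower Bounds

From now on $\gamma\ge1/2$, so that $\gamma^H\ge1/4$. Put $\beta=\alpha/(2-\alpha)$. Since $\beta(1-\beta)\le2\alpha(1-\alpha)$ and $\ell_\alpha\ge\log4$,

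$$1-\beta\ge1-\alpha,\qquad\ell_\beta\ge\ell_\alpha/2.\tag{8}$$

#### A.4.1 Reduction to Hitting a Target

An *exit with payoffs $(w,w')$* is a transition to one of two absorbing states. A fresh coin selects the first with probability $1-\alpha/2$ and the second with probability $\alpha/2$. Their constant rewards are $(1-\gamma)w$ and $(1-\gamma)w'$.

Let $W$ and $W'$ be the returns that a trajectory would have under the two outcomes of its exit. If it never exits, set $W=W'=R$. The law of $R$ is then the mixture of the laws of $W$ and $W'$, with weights $1-\alpha/2$ and $\alpha/2$.

A *target problem* is a finite MDP with exits, together with a target $w^*$ and a slack $\delta\ge0$. Its rewards and $|w^*|/H$ are bounded by a universal constant, and it satisfies:

- **(T1)** $\mathbb E[W+W']$ is the same for all policies.
- **(T2)** Some policy has $W'\le w^*\le W\le w^*+\delta$ almost surely.

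**Lemma A.3.** *Fix one of the three classes of $M$-state controllers, and a target problem. Suppose that every controller in the class with a fixed initial memory value satisfies*

$$\max\big\{(1-\beta)\,\mathbb E|W-w^*|,\ D_\beta[W]\big\}\ge\Lambda,$$

*where $\Lambda\ge2\delta$. Then $\mathcal E(M)\ge c\,r_{\max}\Lambda$ for that class.*

*Proof.* Add an initial state with reward $0$. With equal probabilities, it leads either to the target problem or to an absorbing state of value $w^*$. On the second branch, regard both returns as equal to $w^*$.

For all real $w,w',\eta$,

$$\eta-\tfrac1\alpha\Big[\big(1-\tfrac\alpha2\big)(w-\eta)_-+\tfrac\alpha2(w'-\eta)_-\Big]\le\tfrac12(w+w')-\tfrac12\rho_\beta(w-\eta),$$

with equality if $w'\le\eta$. Let $\kappa=\frac12w^*+\frac14\mathbb E[W+W']$, where expectations involving $W$ and $W'$ are conditional on the first branch. By (T1), $\kappa$ does not depend on the policy. Averaging over the two branches shows that every policy in the new MDP satisfies

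$$\gamma^{-1}\mathrm{CVaR}_\alpha[R]\le\kappa-\tfrac14\min_\eta\big\{\rho_\beta(w^*-\eta)+\mathbb E\rho_\beta(W-\eta)\big\}.$$

The equality case, applied to the policy in (T2) with $\eta=w^*$, gives $\gamma^{-1}\Psi^*\ge\kappa-\delta/4$.

Now fix a controller and $\eta$, and condition on the memory value upon entering the target problem. The expression in braces is then at least $D_\beta[W]$. By (2), it is also at least $(1-\beta)\mathbb E|W-w^*|$. Hence it is at least $\Lambda$, and the loss is at least $\gamma(\Lambda-\delta)/4$. Rescaling the rewards finishes the proof. ∎

#### A.4.2 A Lower Bound on Martingale Deviations

For a path $S$, define

$$\mathcal V_k(S)=\sup\sum_{i=1}^k|S_{t_i'}-S_{t_i}|,$$

where the supremum is over $t_1\le t_1'\le\dots\le t_k\le t_k'$.

We use the Skorokhod embedding (Kallenberg, 2002, Theorem 14.16). For a square-integrable martingale with $S_0=0$, there are a Brownian motion $B$ and stopping times $0=\sigma_0\le\sigma_1\le\cdots$ such that $(B_{\sigma_t})_t$ has the law of $(S_t)_t$ and $\mathbb E\sigma_t=\mathbb ES_t^2$.

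**Lemma A.4.** *Let $S$ be a bounded martingale with constant $S_0$ and limit $S_\infty$. Suppose that $\mathbb P(\mathcal V_k(S)\ge a)\ge1-e^{-k/8}$ for some $a>0$ and some integer $k\ge1$. Then for every $\beta\in(0,1)$,*

$$D_\beta[\pm S_\infty]\ge c\,(1-\beta)\,a\sqrt{\min\{1,\ell_\beta/k\}}.$$

*Proof.* Take $S_0=0$. The hypothesis is invariant under a change of sign. By (2), it therefore suffices to treat $+S_\infty$ and $\beta\le1/2$.

Suppose $k<12$. Then $\mathcal V_k(S)\le22\sup_t|S_t|$, and Doob's maximal inequality gives $\mathbb E|S_\infty|\ge(1-e^{-1/8})a/22$. A centered variable satisfies $\mathbb E|S_\infty-\eta|\ge\frac12\mathbb E|S_\infty|$ for all $\eta$. The claim follows from (2).

Suppose $k\ge12$. Embed $S$ and let $\sigma=\lim_t\sigma_t$. Then $\mathbb E\sigma<\infty$, and $B_\sigma$ has the law of $S_\infty$. Put $d=a/(4k)$ and $\theta_0=0$. Let $\theta_{j+1}$ be the first time after $\theta_j$ at which $B$ is at distance $d$ from $B_{\theta_j}$.

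On $[0,\theta_k]$, the path $B$ stays within $d$ of a step function of total variation $kd$. Its variation $\mathcal V_k$ on that interval is thus at most $3kd<a$. Hence $\sigma>\theta_k$ with probability at least $1-e^{-k/8}$.

The Laplace transform of the exit time gives $\mathbb Ee^{-\theta_k/(2d^2)}=(\cosh1)^{-k}$. For $v=kd^2/2=a^2/(32k)$, Markov's inequality yields

$$\mathbb P(\theta_k<v)\le(e^{1/4}/\cosh1)^k\le e^{-k/8}.$$

Therefore $\mathbb P(\sigma<v)\le p$, where $p:=2e^{-k/8}\le1/2$.

Let $\beta'=\max\{\beta,p\}$ and $Y=B_v-B_{\sigma\wedge v}$. Given the past at time $\sigma\wedge v$, the variable $Y$ is centered Gaussian with variance at most $v\mathbf 1\{\sigma<v\}$. So

$$D_{\beta'}[Y]\le\frac{\mathbb EY_-}{\beta'}\le\sqrt{\frac v{2\pi}}=\frac12D_{1/2}[B_v]\le\frac12D_{\beta'}[B_v].$$

By monotonicity in the level, optional stopping and subadditivity,

$$D_\beta[B_\sigma]\ge D_{\beta'}[B_{\sigma\wedge v}]\ge\tfrac12D_{\beta'}[B_v]\ge c\sqrt{v\log(1/\beta')}.$$

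The last step holds because $D_{\beta'}[B_1]\ge\max\{\sqrt{2/\pi},|\Phi^{-1}(\beta')|\}$, and the normal quantile satisfies $|\Phi^{-1}(\beta')|\sim\sqrt{2\log(1/\beta')}$ as $\beta'\to0$. Finally, $\log(1/\beta')\ge\min\{\ell_\beta/2,k/16\}$. ∎

### A.5 Proof of Theorem 5.2

**The instance.** Let $n=\lceil H\rceil$ and $J=\lceil16M/n\rceil$. The MDP is layered, with depth $3n+2\le6H$. We state all amounts as present values at time $0$, which inflates the rewards by a factor of at most $4^6$.

1. The initial state draws $Y_0$ uniformly from $\{1,\dots,nJ\}/J$. A chain of $n$ states charges $Y_0/n$ each and leads to a state $o_0$ common to all draws.
2. For $0\le t<n$, state $o_t$ draws $X_t$ uniformly from $\{1,\dots,J\}/J$. It moves to a state that charges $X_t$ and leads to $o_{t+1}$. Put $Y_{t+1}=Y_t+X_t$.
3. At $o_n$ the agent picks $b\in\{1,\dots,2nJ\}/J$ and exits with payoffs $(b,-b)$.

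Thus $W=b-Y_n$ and $W'=-b-Y_n$. Property (T1) is immediate. Choosing $b=Y_n$ gives (T2) with $w^*=\delta=0$.

Fix a clocked controller, and let $m_t$ be its memory at $o_t$. The joint law factorizes as

$$\mathbb P(Y_0,m_0)\,\prod_{t<n}\mathbb P(X_t,m_{t+1}\mid m_t)\;\mathbb P(b\mid m_n).\tag{9}$$

In view of Lemma A.3, we may assume $\mathbb E|W|\le1/4$.

**Every step forgets part of its input.** By (9), $Y_t$ and $W+Y_t$ are independent given $m_t$. Let $f_t(m)=\mathbb E[W+Y_t\mid m_t=m]$. Jensen's inequality gives $\mathbb E|f_t(m_t)-Y_t|\le1/4$.

Fix $t<n$ and define

$$\mathcal N(y)=\{m:f_{t+1}(m)\in[y-1,y+2]\}.$$

By Markov's inequality, $m_{t+1}\in\mathcal N(Y_t)$ with probability at least $3/4$. Since $Y_0$ is uniform and independent of the $X_j$, the sum $Y_t$ falls in any interval of length $3$ with probability at most $4/n$. Hence $\mathbb E|\mathcal N(Y_t)|\le4M/n$.

Let $Z_t=X_t-\mathbb E[X_t\mid m_t,m_{t+1}]$. Given $(Y_t,m_t)$, the input $X_t$ is uniform on $J$ points. Each value of $m_{t+1}$ is compatible with $|Z_t|<1/(2J)$ for at most one of these points. Therefore

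$$\mathbb P\Big(|Z_t|<\frac1{2J}\Big)\le\frac14+\frac{4M}{nJ}\le\frac12,\qquad\text{so}\qquad\mathbb E|Z_t|\ge\frac1{4J}.$$

**The errors accumulate.** Condition on $\mathbf m=(m_0,\dots,m_n)$. By (9), the variables $Y_0,Z_0,\dots,Z_{n-1},b$ are then independent, and the $Z_t$ are centered. Let $\nu_t=\mathbb E[|Z_t|\mid\mathbf m]$, and let $\chi_t$ be independent uniform signs. For every real $u$,

$$\mathbb E\big[|u-Z_t|\mid\mathbf m\big]\ge\max\{|u|,\nu_t/2\}=\mathbb E_\chi|u+\nu_t\chi_t/2|.$$

The function $\rho_\beta(x)$ is a linear term plus a positive multiple of $|x|$. We may therefore replace each $-Z_t$ by $\nu_t\chi_t/2$, one at a time. This gives, for every $\eta$,

$$\mathbb E[\rho_\beta(W-\eta)\mid\mathbf m]\ge F(\nu):=D_\beta\Big[\tfrac12\sum_t\nu_t\chi_t\Big].$$

The function $F$ is convex and even in each coordinate, so it is non-decreasing in each $\nu_t\ge0$. Apply Jensen's inequality, and then Lemma A.4 with $k=a=n$:

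$$D_\beta[W]\ge F(\mathbb E\nu)\ge\frac1{8J}D_\beta\Big[\sum_{t<n}\chi_t\Big]\ge\frac{c(1-\beta)}J\sqrt{n\min\{n,\ell_\beta\}}.$$

Since $J\le17\max\{1,M/n\}$, the lower bound follows from (8) and Lemma A.3. The matching upper bound for $M\ge H\sqrt{HL}$ is proved in Appendix A.6.1. ∎

### A.6 Proof of Theorem 5.1

With $N=\min\{M,H\}$, we have

$$\min\Big\{1,\sqrt{\frac LM},\frac{\sqrt{HL}}M\Big\}=\frac{\sqrt{N\min\{N,\ell_\alpha\}}}M=\min\Big\{1,\frac HM,\sqrt{\frac{\ell_\alpha}M},\frac{\sqrt{H\ell_\alpha}}M\Big\}.\tag{10}$$

#### A.6.1 Upper Bounds and Short Horizons

A deterministic stationary policy that maximizes $\mathbb ER$ uses one memory state. By (1) and Lemma A.1(i), it loses at most $D_\alpha[R]\le4(1-\alpha)r_\gamma$. This accounts for the term $1$ in both rates and settles $M\le3$.

For $M\ge4$, apply Theorem 4.2 with $K=\lfloor M/2\rfloor-1\ge M/5$. This gives $\mathcal E^{\rm ran}\le2\varepsilon^{\rm i}$ and $\mathcal E^{\rm det}\le2\varepsilon^{\rm n}$. By (10), both upper bounds follow.

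If $H<24$, both claimed rates are at most $24^2(1-\alpha)r_{\max}/M$, so the lower bounds follow from the lower bound of Theorem 5.2. Assume $H\ge24$ from now on.

#### A.6.2 Lower Bound for Randomized Controllers

**The instance.** Put

$$g=\gamma^2,\qquad G=\frac1{1-g},\qquad n=\lfloor G/12\rfloor,\qquad J=\lceil112M/n\rceil.$$

Then $12\le H/2\le G\le H$ and $n\ge G/24$. The initial state is a hub with two kinds of action, each of reward $0$.

- *Continue* draws $X$ uniformly from $\{2,2+1/J,\dots,3-1/J\}$. It moves to a state with reward $-X/\gamma$, which leads back to the hub. Write $\mu=\mathbb EX$.
- *Stop with $b$*, for $b\in\delta\mathbb Z\cap[0,3]$, exits with payoffs $\big(-b/\gamma,\ (b-2\mu G)/\gamma\big)$.

Our bounds will not depend on $\delta>0$, so we take it small enough for Lemma A.3. If the agent continues $T\le\infty$ times, then

$$-W=V:=\sum_{t<T}g^tX_t+g^Tb,\qquad W+W'=-2\sum_{t<T}g^tX_t-2\mu Gg^T.$$

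The event $\{t<T\}$ is independent of $X_t$, so $\mathbb E\sum_{t<T}g^tX_t=\mu G(1-\mathbb Eg^T)$. Hence $\mathbb E[W+W']=-2\mu G$, which is (T1).

For (T2), take $w^*=-G$. Let $u_0=G$ and $u_{t+1}=(u_t-X_t)/g$, and continue while $u_t>3$. Each such step gives $0\le u_{t+1}\le u_t-1$, so the policy stops. It then picks the largest available $b\le u_T$. This yields

$$W=-G+g^T(u_T-b)\in[-G,-G+\delta],\qquad W'=-G+g^T(u_T+b-2\mu G)\le-G.$$

**The martingale.** Fix an $M$-state controller. Let $h(m)\in[0,3G]$ be the mean of $V$ when the controller starts at the hub with memory $m$. Let $h_t=h(m_t)$, where $m_t$ is the memory at hub visit $t$. If $T<\infty$, set $X_T=b$ and $h_{T+1}=0$.

Let $S_t$ be the conditional mean of $V$ given the history up to arrival at visit $t$, so that $S_t=V$ for $t>T$. Because the controller is time-homogeneous, for $t\le T$ we have

$$S_t=\sum_{j<t}g^jX_j+g^th_t,\qquad S_{t+1}-S_t=g^te_t,\qquad e_t:=X_t+gh_{t+1}-h_t.$$

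If $|h_0-G|>G/4$, then $\mathbb E|W-w^*|>G/4$, which suffices for Lemma A.3. So assume $|h_0-G|\le G/4$. With $k=\min\{M,n\}$, we will prove

$$\mathbb P\big(\mathcal V_k(S)\ge c\,kG/M\big)\ge1-e^{-k/8}.\tag{11}$$

Let $\mathcal G$ be the event that $|S_t-G|\le G/2$ for all $t$. Outside $\mathcal G$, we have $\mathcal V_k(S)\ge G/4$. On $\mathcal G$, for $t\le T$,

$$3G/2\ge S_t\ge2G(1-g^t)+g^th_t.$$

It follows that

$$g^t\ge1/4\quad\text{and}\quad h_t\le3G/2\qquad(t\le T).\tag{12}$$

In particular $T$ is finite on $\mathcal G$. Also $G/2\le V\le3(T+1)$, which gives $T\ge n$.

**Case $M\le n$.** On $\mathcal G$, the sequence $h_t$ goes from $h_0\ge3G/4$ to $h_{T+1}=0$ and takes at most $M+1$ values. There are thus at most $M$ steps at which $h_{t+1}$ is a new strict minimum. Over these steps, the decreases $h_t-h_{t+1}$ sum to at least $3G/4$. Since $-e_t\ge h_t-h_{t+1}-3$, equation (12) gives

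$$\mathcal V_M(S)\ge\tfrac14(3G/4-3M)\ge G/8.$$

So (11) holds, with probability one.

**Case $M>n$.** Let $A$ be the set of values $gh(m)$, which has at most $M$ points. Call a real number $u$ *crowded* if $|A\cap[u-4,u-1]|\ge J/4$. Call step $t$ *lucky* if $t<T$, the value $h_t$ is not crowded, and $|e_t|<1/(2J)$.

At a lucky step, $gh_{t+1}\in A\cap[h_t-4,h_t-1]$. Each point of this set is compatible with at most one value of $X_t$. So a step is lucky with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-n/8}$, fewer than $n/2$ of the steps $t<n$ are lucky. We work on the intersection of this event with $\mathcal G$.

We next count the crowded steps. The set

$$\mathcal C=\{u:|A\cap[u-4,u-1/2]|\ge J/4\}$$

has Lebesgue measure at most $14M/J$, because the count in its definition integrates to at most $3.5M$. It contains $[u-1/2,u]$ for every crowded $u$. Let $\phi(u)$ be the measure of $\mathcal C\cap(-\infty,u]$. This function is non-decreasing and $1$-Lipschitz.

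For $t<n$, equation (12) gives

$$h_{t+1}=h_t+\frac{(1-g)h_t-X_t+e_t}g\le h_t-\frac12+2|e_t|.$$

Consequently,

$$\phi(h_{t+1})\le\phi(h_t)-\tfrac12\mathbf 1\{h_t\text{ crowded}\}+2|e_t|.$$

Put $\Sigma=\sum_{t<n}|e_t|$. Summing over $t<n$ shows that at most $28M/J+4\Sigma\le n/4+4\Sigma$ steps are crowded. At most $2J\Sigma$ steps have $|e_t|\ge1/(2J)$. Every other step is lucky, so

$$n\le n/2+n/4+(4+2J)\Sigma.$$

Hence $\mathcal V_n(S)\ge\Sigma/4\ge n/(96J)$. Since $J\le113M/n$ and $n\ge G/24$, this proves (11).

**Conclusion.** By (11) and Lemma A.4,

$$D_\beta[W]\ge c(1-\beta)\frac GM\sqrt{k\min\{k,\ell_\beta\}}.$$

We have $k\ge N/48$. Equations (8) and (10) and Lemma A.3 now give the lower bound on $\mathcal E^{\rm ran}$.

#### A.6.3 Lower Bound for Deterministic Controllers

**The instance.** Put

$$q=\lfloor H/4\rfloor,\qquad I=\lceil4M/q\rceil,\qquad J=8qI,\qquad\omega=H/J.$$

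Then $q\ge H/5$, $\omega\le1$ and $J\le32M+2H$.

The initial state has reward $0$ and draws $i$ uniformly from $\{8q,16q,\dots,8qI\}$. A chain of $q$ states follows, with equal rewards of total present value $-\gamma^{q+1}\omega i$. Each of these rewards has magnitude at most $5$. The chain reaches a common hub at time $q+1$.

At the hub, action $j\in\{0,\dots,J\}$ earns

$$r_j=\omega\big(j-\gamma(j-1)_+\big)\in[0,2].$$

With probability $\gamma$ the agent stays at the hub. Otherwise it exits with payoffs

$$\big(\omega(j-1)_+,\ -\omega(j-1)_+-2Hr_j/\gamma\big).$$

Each hub visit contributes a multiple of $2r_j-\gamma(1-\gamma)\cdot2Hr_j/\gamma=0$ to $\mathbb E[W+W']$. This proves (T1).

Let $j_t$ be the action at hub visit $t\ge0$. Define $x_0=i$, $d_t=j_t-x_t$ and

$$x_{t+1}=\frac{x_t-r_{j_t}/\omega}\gamma=x_t-\mathbf 1\{j_t\ge1\}-\frac{1-\gamma}\gamma d_t.\tag{13}$$

An exit at visit $t$ gives $W=\gamma^{q+1+t}\omega d_t$. The policy $j_t=(i-t)_+$ has $d_t=0$ for all $t$, so $W'\le W=0$. This proves (T2) with $w^*=\delta=0$.

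**Accuracy requires many states.** Fix a deterministic controller. While it stays at the hub, $m_{t+1}$ and $j_t$ are fixed functions of $m_t$, and these functions do not depend on $i$. Each $i$ thus determines sequences $m_t$, $j_t$ and $d_t$. Call $i$ *accurate* if

$$\Sigma:=\sum_{t<4q}|d_t|<q^2/10.$$

Let $i$ be accurate. Since $(1-\gamma)/\gamma\le1/(2q)$, equation (13) gives $x_t\ge i-t-\Sigma/(2q)\ge3q$ for $t<4q$. So $j_t=0$ for at most $\Sigma/(3q)$ of these steps. Using (13) again gives $|x_t-(i-t)|\le\Sigma/q$. Therefore

$$\sum_{t<4q}|j_t-(i-t)|\le5\Sigma<q^2/2.\tag{14}$$

Suppose that two of $m_0,\dots,m_{q-1}$ coincide. Then $(j_t)_{t\ge q}$ has a period smaller than $q$, and hence also a period $p\in[q,2q)$. The $q$ disjoint pairs $\{t,t+p\}$ with $q\le t<2q$ each contribute at least $p\ge q$ to the sum in (14). This is a contradiction, so these $q$ memory values are distinct.

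By (14), more than $q/2$ of them prescribe an action in $(i-2q,i+q)$. These intervals are disjoint for different $i$. Hence at most $2M/q\le I/2$ values of $i$ are accurate.

**Conclusion.** If $i$ is not accurate, then

$$\mathbb E\big[|W|\mid i\big]\ge\sum_{t<4q}(1-\gamma)\gamma^t\cdot\gamma^{q+1+t}\omega|d_t|\ge\frac{\omega q^2}{640H}.$$

Thus $\mathbb E|W|\ge cH^2/J\ge cH\min\{1,H/M\}$. Lemma A.3 and (8) give the lower bound on $\mathcal E^{\rm det}$, which completes the proof of Theorem 5.1. ∎
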